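# THE STATIONARY INDEX OF A STRONGLY STABLE SOLUTION NEED NOT BE A MORSE INDEX: BOUNDS AND EXAMPLES FOR NONLINEAR PROGRAMS WITH AN ABSTRACT CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** For programs with $\ell$ equality constraints and a closed convex constraint $x\in K\subset\mathbf R^n$, Matsumoto gave an algebraic criterion for strong stability and attached a stationary index $k$ to the solutions that satisfy it. This paper compares $k$ with the Morse index, the largest dimension of a subspace on which the second variation is negative. Firstly, it assumes the criterion and directional differentiability of the projector on $K$. It proves that the Morse index lies between $\min\{1,k\}$ and $k$, that it equals $k$ if $k\ge n-\ell-2$, and that the small canonical perturbations for which the two indices differ have Hausdorff codimension at least four. Secondly, for $1\le j<k$ and $n\ge 5k-4j-1$, it constructs a semialgebraic program that satisfies all of Matsumoto's conditions and has stationary index $k$ and Morse index $j$. Hence the threshold $n-\ell-2$ and the codimension four are optimal, and there is no better lower bound in terms of $k$ alone.

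**Keywords:** Nonlinear programming, strong stability, stationary index, Morse index, second subderivative, linear selection

## 1. Introduction

Kojima [8] characterized the strongly stable stationary solutions of classical nonlinear programs and assigned a stationary index to each of them. This index counts independent directions along which the objective decreases to second order. Matsumoto [9] extended the characterization and the index to the programs

$$\mathbf{Pro}(f,h)\qquad \text{minimize } f(x)\quad\text{subject to } x\in K,\quad h_i(x)=0\ \ (i=1,\dots,\ell),$$

where $K\subset\mathbf R^n$ is closed and convex and $f,h_i$ are of class $C^2$. His criterion is the nonsingularity of a generalized Jacobian. His index is the number of negative eigenvalues of a matrix derived from any element of that Jacobian, and he describes it as a nonlinear version of the Morse index [9, Definition 4.10].

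In this paper we ask how far this description can be made into a theorem. Does a solution of stationary index $k$ have a $k$-dimensional subspace of second order descent directions? For semialgebraic $K$, the answer is always yes if $k\le1$ or $k\ge n-\ell-2$, and it can be no for every other $k$. Moreover, a solution of arbitrarily large index may have no two-dimensional surface of descent.

Several recent papers study indices of nonsmooth saddle points. Guerra and Tione [5] use critical groups to prove that the Hessian of a $C^{1,1}$ function has locally constant index when its determinant is uniformly positive. Su, Zhang and Zhao [15] obtain an index for uniformly nondegenerate functions by Conley continuation. Ouyang and Milzarek [11] use the second subderivative to separate minimizers from saddle points under metric regularity. The indices in [5], [15] are topological, and our examples show that such an index does not determine the dimension of descent subspaces.

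The construction uses bisublinear functions, which are the support functions of Ioffe's fans [6]. It is known that set-valued maps of this kind may have no linear selection; see Protasov [13] and the related work of Zaslavskii [16]. We claim no novelty for that fact. In projective geometry, Khovanskii and Novikov [7] study the centrally symmetric case in connection with a conjecture of Arnold. They prove that a convex-concave body in $\mathbf RP^3$ contains a line, and they remark that such bodies can be smoothed. Our contributions are the lower bounds, which need no convex-concave structure, and the realization of prescribed pairs of indices under Matsumoto's criterion.

In section 2,

- we recall the criterion and define the two indices.

In section 3,

- we prove lower bounds for the Morse index under the criterion and directional differentiability of the projector, and
- we deduce that the indices then agree outside a set of codimension four.

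In section 4,

- we turn bisublinear functions into farthest point problems on semialgebraic convex sets, and
- we obtain examples that attain the bounds.

## 2. Preliminaries

We use the following notations.

- $\rho^+(z)=z^+$: the Euclidean projection of $z$ on $K$, and $z^-=z-z^+$.
- $\sigma(x)$: the normal cone of $K$ at $x$.
- $\partial F$: the generalized Jacobian [3] of a Lipschitz map $F$, or the subdifferential of a convex function $F$.
- $P_V$: the orthogonal projector on a subspace $V$.
- $C^\dagger$: the pseudoinverse of a symmetric matrix $C$.
- $\succ,\ \succeq$: the positive definite and positive semidefinite orders.

Homogeneity always means positive homogeneity. Put
$$L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad \psi(z,\lambda)=\big(\nabla_xL(z^+,\lambda)+z^-,\ h(z^+)\big).$$
A zero $(\bar z,\bar\lambda)$ of $\psi$ is a *stationary point*, and $\bar x=\bar z^+$ is a *stationary solution*. It is *strongly stable* if every $C^2$-small perturbation of $(f,h)$ has exactly one stationary solution in a fixed ball around $\bar x$, and this solution tends to $\bar x$ as the perturbation tends to zero. We fix a stationary point and write
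$$\bar v=\bar z^-,\quad H=D_x^2L(\bar x,\bar\lambda),\quad J=Dh(\bar x),\quad E=\ker J\cap\bar v^\perp,\quad \mathcal C=\partial\rho^+(\bar z).$$

Every $C\in\mathcal C$ is symmetric with $O\preceq C\preceq I$ [9, Proposition 3.9]. Also $C\bar v=0$, because $\rho^+(z+tz^-)=\rho^+(z)$ for $t\ge0$ gives $D\rho^+(z)z^-=0$ wherever the derivative exists. By [9, Remark 4.3], $\partial\psi(\bar z,\bar\lambda)$ consists of the matrices
$$A(C)=\begin{pmatrix}HC+I-C&J^T\\ JC&O\end{pmatrix},\qquad C\in\mathcal C.$$
Matsumoto's criterion is the following condition.

**Condition 2.1** $A(C)$ is nonsingular for every $C\in\mathcal C$.

Three further conditions occur in [9].

- The *LICQ condition* asks that $Dh$ have rank $\ell$ and that its row space meet $\operatorname{span}\sigma(x)$ only in $0$ at feasible points $x$.
- The *regular boundary condition* asks that $\ker C\subset\operatorname{span}\sigma(\bar x)$ for all $C\in\mathcal C$.
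- The *infiltrative orientation condition* asks that a nonzero sign of the determinant common to all extreme points of $\partial\psi(\bar z,\bar\lambda)$ be common to all its elements.

The last one follows from Condition 2.1, since $\mathcal C$ is connected.

**Fact 2.2** ([9, Theorem 4.9]) *Under the LICQ and regular boundary conditions, Condition 2.1 implies that $\bar x$ is strongly stable. The converse holds if the infiltrative orientation condition is also satisfied.*

For $C\in\mathcal C$, let $T(C)$ be the quadratic form
$$w\mapsto\langle(H+C^\dagger-I)w,w\rangle\quad\text{on}\quad W(C)=\operatorname{range}C\cap\ker J=\operatorname{range}C\cap E.$$
Its matrix is called $T_{11}$ in [9].

Under Condition 2.1 this form is nondegenerate. Indeed, a vector $w$ in its kernel satisfies $(H+C^\dagger-I)w+c+J^T\lambda=0$ for some $c\in\ker C$ and some $\lambda$. Then $A(C)(C^\dagger w+c,\lambda)=0$, so $w=0$. Condition 2.1 also gives $\operatorname{rank}JC=\ell$. As $C\bar v=0$, it follows that
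$$\dim E=n-\ell-1\quad\text{if }\bar v\ne0.\tag{2.1}$$

**Definition 2.3** ([9]) Under Condition 2.1, the *stationary index* $s.index(\bar x)$ is the number of negative eigenvalues of $T(C)$. It does not depend on $C\in\mathcal C$; the proof of Lemma 3.3 shows this again.

For $t>0$, let $q_t(w)=-\langle\bar v,w\rangle/t$ if $\bar x+tw\in K$, and $q_t(w)=+\infty$ otherwise. Put
$$q(w)=\liminf_{t\downarrow0,\ w'\to w}q_t(w').$$
Thus $2q$ is the second subderivative of the indicator function of $K$ at $\bar x$ for $\bar v$.

**Definition 2.4** The *second variation* is $Q(w)=\langle Hw,w\rangle+2q(w)$ for $w\in E$. The *Morse index* $m.index(\bar x)$ is the largest dimension of a subspace $V\subset E$ such that $Q<0$ on $V\setminus\{0\}$.

**Remark 2.5** If $\bar x+tw_t$ is feasible and $w_t\to w$, the Taylor expansion of $L$ gives
$$t^{-2}\big(f(\bar x+tw_t)-f(\bar x)\big)=q_t(w_t)+\tfrac12\langle Hw,w\rangle+o(1).$$
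The tangent space at $\bar x$ of a $C^1$ submanifold of the feasible set lies in $E$. So if $\bar x$ maximizes $f$ locally on such a submanifold, then $Q\le0$ on its tangent space.

**Condition 2.6** The limit $p(z)=\lim_{t\downarrow0}t^{-1}(\rho^+(\bar z+tz)-\bar x)$ exists for every $z\in\mathbf R^n$.

This holds at every point if $K$ is semialgebraic, because the quotient is then a bounded semialgebraic function of $t$. The quotient is the proximal map of $q_t$, and Attouch's theorem gives the next fact.

**Fact 2.7** ([14, Theorem 12.35 and Exercise 13.45]) *Under Condition 2.6, $q$ is a closed proper convex function, nonnegative and homogeneous of degree two, and $p=(I+\partial q)^{-1}$.*

On bounded sets, the derivatives of the quotients are within $o(1)$ of the compact convex set $\mathcal C$, and they converge weakly to $Dp$. Hence
$$Dp(z)\in\mathcal C\quad\text{for almost every }z.\tag{2.2}$$

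The following lemma is of a standard kind, and we include its short proof.

**Lemma 2.8** *Let $F$ be a Lipschitz map on an open convex subset of $\mathbf R^n$. Suppose that $DF$ lies almost everywhere in a compact convex set $\mathcal D$.*

*(i) For any $z,z'$ there is $C\in\mathcal D$ with $F(z)-F(z')=C(z-z')$.*

*(ii) If a map $G$ and the composite $F\circ G$ are differentiable at $w$, then $D(F\circ G)(w)=C\,DG(w)$ for some $C\in\mathcal D$.*

*Proof.* The mollification $F_\tau$ satisfies $DF_\tau\in\mathcal D$ and $\|F_\tau-F\|=O(\tau)$. Integrating along a segment and letting $\tau\to0$ gives (i).

For (ii), the maps
$$a\mapsto t^{-1}\big[F_{t^2}(G(w)+tDG(w)a)-F(G(w))\big]$$
converge uniformly on the unit ball to the linear map $D(F\circ G)(w)$. By the divergence theorem, the means of their derivatives over the ball converge to $D(F\circ G)(w)$. These means lie in the compact convex set $\mathcal D\cdot DG(w)$. □

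## 3. Lower Bounds for the Morse Index

Throughout this section we assume Conditions 2.1 and 2.6. The function $Q$ may be nonsmooth and may take the value $+\infty$, so we approximate it by functions of the following class.

**Definition 3.1** A function $U$ on a $d$-dimensional Euclidean space is a *model of index $k$* if

- $U$ is $C^{1,1}$ and homogeneous of degree two,
- $\nabla U$ is one-to-one, and
- almost everywhere, $D^2U$ is nonsingular with exactly $k$ negative eigenvalues.

In that case $-U$ is a model of index $d-k$.

**Lemma 3.2** *Let $U$ be a model of index $k$ in dimension $d$.*

*(i) If $U<0$ on $V\setminus\{0\}$ for a subspace $V$, then $\dim V\le k$.*

*(ii) If $k\ge1$, then $U\le0$ on some line through $0$.*

*(iii) If $k\ge d-1$, then $U\le0$ on some $k$-dimensional subspace.*

*(iv) Let $Y$ be a subspace such that $\nabla U(w+b)=\nabla U(w)+\nabla U(b)$ for all $w$ and all $b\in Y$. Then $U|Y$ is a quadratic form. If it is nondegenerate, then $U\le0$ on a subspace of dimension at least $k-\max\{0,\operatorname{codim}Y-3\}$.*

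*Proof.* (i): For large $c$, the semiconvex function $U(w)-c\|P_{V^\perp}w\|^2$ has a strict maximum at $0$. By Jensen's lemma [4, Lemma A.3], the local maximizers of its small linear perturbations fill a set of positive measure. At almost every such point, $D^2U$ is negative semidefinite on $V$ and has $d-k$ positive eigenvalues. Hence $\dim V\le k$.

(ii): Consider the continuous function
$$\mu(t)=\min_{\|w\|=1}\max\{U(w),\ (1-t)U(w)+tU(-w)\},\qquad 0\le t\le1.$$
Suppose that $\mu(t)=0$, with the minimum attained at $w$. By homogeneity, $w$ minimizes the displayed maximum over the whole space. So a convex combination of the two gradients vanishes, that is, $(1-s)\nabla U(w)=s\nabla U(-w)$ for some $s\in[0,t]$. This says $\nabla U((1-s)w)=\nabla U(-sw)$, and injectivity gives $w=0$, a contradiction.

Thus $\mu$ has constant sign. If $\mu(0)>0$, then (i) applied to $-U$ gives $k=0$. Hence $\mu(1)<0$, which means that $U(w)<0$ and $U(-w)<0$ for some $w$.

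(iii): If $k=d$, then $U$ is concave with $U(0)=0$ and $\nabla U(0)=0$, so $U\le0$. Let $k=d-1$ and $\Omega=\{U>0\}$. We show that the components of $\Omega$ are convex, and then we count them.

Put $\varphi=\sqrt U$ on $\Omega$. At almost every $w\in\Omega$, the matrix $B=D^2U(w)$ has exactly one positive eigenvalue, $Bw=\nabla U(w)$, and $\langle Bw,w\rangle=2U(w)>0$. So $B$ is negative definite on $(Bw)^\perp$. This yields the reversed Schwarz inequality
$$2U(w)\langle Ba,a\rangle\le\langle\nabla U(w),a\rangle^2\quad\text{for all }a,$$
which says that $D^2\varphi(w)\preceq O$. As $\varphi$ is locally $C^{1,1}$, it is concave on every segment in $\Omega$.

Let $\Omega_0$ be a component of $\Omega$ and $a\in\Omega_0$. The set of $b\in\Omega_0$ with $[a,b]\subset\Omega$ is open. It is also closed in $\Omega_0$, since $U\ge\min\{U(a),U(b)\}$ on such segments. Hence $\Omega_0$ is an open convex cone.

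Now let $G(w)=U(w)-\|w\|^3/3$. On the closure of $\Omega_0$, $G$ attains a positive maximum. The maximizer lies in $\Omega_0$, so it is a local maximizer of $G$.

Conversely, a critical point $w\neq0$ of $G$ satisfies $\nabla U(w)=\|w\|w$ and $2U(w)=\|w\|^3$. It therefore lies in some component $\Omega_0$. By concavity and homogeneity,
$$\varphi(a)\le\langle\nabla\varphi(w),a\rangle=\varphi(w)\langle w,a\rangle/\|w\|^2\qquad(a\in\Omega_0).$$
So $w/\|w\|$ is the unique maximizer of $\varphi$ among the unit vectors of $\Omega_0$, and $\|w\|=2U(w/\|w\|)$. Each component thus contains exactly one critical point.

Since $\|\nabla U(w)\|\ge c\|w\|$ for some $c>0$, the origin is an isolated zero of $\nabla G$. Its local degree is that of the one-to-one map $\nabla U$, namely $\pm1$. The critical set is compact and discrete, so the number $N$ of components is finite.

The degree of $\nabla G$ on a large ball is $(-1)^d$. The local degree of a gradient at an isolated critical point that is a local maximizer is also $(-1)^d$ [1]. Therefore
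$$(-1)^d=\pm1+(-1)^dN,$$
and $N$ is $0$ or $2$. Two disjoint open convex cones are separated by a hyperplane through $0$ that meets neither of them. In both cases $U\le0$ on a hyperplane.

(iv): The map $\nabla U$ is linear on $Y$, so $U|Y$ is quadratic. Differentiating in $w$ verifies that
$$U(w+b)=U(w)+U(b)+\langle\nabla U(b),w\rangle\qquad(b\in Y).$$
By nondegeneracy, $Y'=(\nabla U(Y))^\perp$ is a complement of $Y$, and $U(b+w)=U(b)+U(w)$ for $b\in Y$, $w\in Y'$. Hence $U|Y'$ is a model of index $k'=k-k''$, where $k''$ is the index of the form $U|Y$.

If $k'=0$ or $k'\ge\dim Y'-1$, then $U\le0$ on a $k'$-dimensional subspace of $Y'$, trivially or by (iii). Otherwise (ii) gives a subspace of dimension $1\ge k'-(\dim Y'-3)$. Adding a $k''$-dimensional negative subspace of $Y$ completes the proof. □

For $0<\epsilon\le1$ and $\gamma\ge0$, define
$$q^\epsilon(w)=\min_y\Big\{q(y)+\frac{\|w-y\|^2}{2\epsilon}\Big\},\qquad U_{\epsilon,\gamma}(w)=\tfrac12\langle(H+\gamma I)w,w\rangle+q^\epsilon(w).$$
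We regard $q^\epsilon$ as a function on $\mathbf R^n$ and $U_{\epsilon,\gamma}$ as a function on $E$. The Moreau envelope $q^\epsilon$ is $C^{1,1}$ and homogeneous of degree two, and it increases to $q$ as $\epsilon\downarrow0$.

**Lemma 3.3** *There is $\epsilon_0>0$ such that $U_{\epsilon,\gamma}$ is a model of index $s.index(\bar x)$ whenever $0<\epsilon\le\epsilon_0$ and $0\le\gamma\le\epsilon_0$.*

*Proof.* Let $\xi=\nabla q^\epsilon(w)$ and $y=w-\epsilon\xi$, so that $\xi\in\partial q(y)$. By Fact 2.7, $z=y+\xi$ satisfies
$$p(z)=y,\qquad \xi=z-p(z),\qquad w=\epsilon z+(1-\epsilon)p(z).\tag{3.1}$$
The correspondence $w\leftrightarrow z$ is a bi-Lipschitz bijection of $\mathbf R^n$. For $C\in\mathcal C$, put
$$R=\epsilon I+(1-\epsilon)C,\qquad B_{\epsilon,\gamma}(C)=P_E\big(H+\gamma I+(I-C)R^{-1}\big)\big|E.$$
By (2.2), (3.1) and Lemma 2.8(i), for $w,w'\in E$ there is $C\in\mathcal C$ with
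$$\nabla U_{\epsilon,\gamma}(w)-\nabla U_{\epsilon,\gamma}(w')=B_{\epsilon,\gamma}(C)(w-w').$$
At almost every $w\in E$, the restrictions of $\xi$, $z$ and $y=p(z)$ to $E$ are differentiable. Lemma 2.8(ii) then gives $D^2U_{\epsilon,\gamma}(w)=B_{\epsilon,\gamma}(C)$ for some $C\in\mathcal C$. It remains to show that all these operators are nonsingular and have the stated index.

Suppose that $B_{\epsilon,\gamma}(C)w=0$ with $w\in E$, and put $a=R^{-1}w$. Then $w=Ca+\epsilon(I-C)a$ and $\|w\|\le\|a\|$. Also $a\perp\bar v$, because $R\bar v=\epsilon\bar v$. There are $\lambda$ and $\mu$ such that
$$(H+\gamma I)w+(I-C)a+J^T\lambda+\mu\bar v=0.$$
Using $C\bar v=0$ and $Jw=0$, we obtain
$$A(C)(a+\mu\bar v,\ \lambda)=-\big(\epsilon H(I-C)a+\gamma w,\ \ \epsilon J(I-C)a\big).$$
By Condition 2.1 and compactness, the left side has norm at least $c\|a\|$, with $c>0$ independent of $C$. The right side has norm at most $\epsilon_0(\|H\|+\|J\|+1)\|a\|$. So $a=0$, and hence $w=0$, if $\epsilon_0$ is small.

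The index of $B_{\epsilon,\gamma}(C)$ is therefore constant on the connected set of all $(C,\epsilon,\gamma)$. To find it, fix $C$, take $\gamma=0$, and let $\epsilon\downarrow0$. We have
$$(I-C)R^{-1}=\epsilon^{-1}P_{\ker C}+C^\dagger-P_{\operatorname{range}C}+o(1).$$
Split $E$ orthogonally as $W(C)\oplus W'$. The block on $W(C)$ tends to the nondegenerate form $T(C)$. The off-diagonal block stays bounded, and all eigenvalues of the block on $W'$ tend to $+\infty$. Taking the Schur complement shows that the index is that of $T(C)$. □

**Definition 3.4** Let $Z(p)$ be the subspace of all $a$ such that $p(z+ta)=p(z)+tp(a)$ for all $z\in\mathbf R^n$ and $t\in\mathbf R$. We call $e(\bar z)=n-\dim Z(p)$ the *defect* of $\rho^+$ at $\bar z$.

**Theorem 3.5** *Suppose that Conditions 2.1 and 2.6 hold, and let $k=s.index(\bar x)$. Then*

*(i) $\min\{1,k\}\le m.index(\bar x)\le k$.*

*(ii) $m.index(\bar x)=k$ if $q$ is the sum of a quadratic form and the indicator function of a closed convex cone.*

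*(iii) $m.index(\bar x)=k$ if $k\ge n-\ell-2$.*

*(iv) $k-m.index(\bar x)\le\max\{0,\ e(\bar z)-3\}$.*

*In particular, the two indices agree if $n-\ell\le4$.*

The assumption of (ii) holds when $K$ is $C^2$-cone reducible at $\bar x$ [10, Section 6]. This includes polyhedra and the positive semidefinite cone [2], so no gap occurs in those classical cases.

*Proof.* We first show how lower bounds pass from the models to $Q$. Suppose that for each small $\epsilon$ there are $\gamma\in[\epsilon_0/2,\epsilon_0]$ and a $j$-dimensional subspace $V_\epsilon$ on which $U_{\epsilon,\gamma}\le0$. Let $V$ be a limit point of the $V_\epsilon$ as $\epsilon\downarrow0$. For fixed $\epsilon'$ and all $\epsilon<\epsilon'$, monotonicity gives $U_{\epsilon',\epsilon_0/2}\le0$ on $V_\epsilon$, and hence on $V$. Letting $\epsilon'\downarrow0$ gives $Q(w)\le-\frac{\epsilon_0}2\|w\|^2$ on $V$. Thus $m.index(\bar x)\ge j$.

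(i): The lower bound now follows from Lemmas 3.3 and 3.2(ii). The upper bound follows from $2U_{\epsilon,0}\le Q$ and Lemma 3.2(i).

(ii): Let $q(w)=\frac12\langle\Sigma w,w\rangle$ on the cone $\Gamma$ and $q=+\infty$ elsewhere, with $\Sigma$ symmetric. Put $Y=\Gamma\cap(-\Gamma)$ and $\Sigma_Y=P_Y\Sigma|Y$. Convexity of $q$ gives $\Sigma_Y\succeq O$. The polar cone $\Gamma^\circ$ spans $Y^\perp$, and $\partial q(w)=\Sigma w+\Gamma^\circ$ for $w\in Y$.

The map $(w,\xi)\mapsto w+\Sigma w+\xi$ is an isomorphism from $Y\times Y^\perp$ onto $\mathbf R^n$. It maps $Y\times\operatorname{ri}\Gamma^\circ$ onto an open set, on which $p$ coincides with $C=(I+\Sigma_Y)^{-1}P_Y$. By (2.2), $C\in\mathcal C$. For this $C$, the form $T(C)$ is the restriction of $Q$ to $W(C)=Y\cap\ker J$. So $m.index(\bar x)\ge k$.

(iii): If $\bar v=0$, then $q$ is the indicator function of the tangent cone of $K$, and (ii) applies. Otherwise $k\ge\dim E-1$ by (2.1), and Lemma 3.2(iii) applies.

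(iv): The bijection $z\mapsto w$ of (3.1) is linear on $Z(p)$ and maps it onto a subspace $Z_\epsilon$ of the same dimension. By (3.1),
$$\nabla q^\epsilon(w+b)=\nabla q^\epsilon(w)+\nabla q^\epsilon(b)\qquad(b\in Z_\epsilon).$$
The subspace $Y=Z_\epsilon\cap E$ has codimension at most $e(\bar z)$ in $E$. The form $U_{\epsilon,\gamma}|Y$ is nondegenerate for all but finitely many $\gamma$, so Lemma 3.2(iv) applies. □

Points of large defect are rare. We prove this by a countable decomposition of the kind familiar from the differentiability theory of Lipschitz maps; compare [12].

**Lemma 3.6** *Let $0\le i<n$. The set of points $z$ at which $\rho^+$ has a directional derivative $p_z$ with $\dim Z(p_z)\le i$ is a countable union of Lipschitz images of subsets of $\mathbf R^i$.*

*Proof.* For a unit vector $a$, put
$$\Delta_z(a)=\max_{\|b\|\le1}\|p_z(a+b)-p_z(a)-p_z(b)\|.$$
If $\Delta_z(a)=0$, homogeneity gives $p_z(b+ta)=p_z(b)+tp_z(a)$ for all $b$ and all $t\ge\|b\|$. Applying this to $b$ and to $b+sa$, with large $t$, shows that $a\in Z(p_z)$.

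For each $z$ in the set, choose an $i$-dimensional subspace $Y$ from a fixed countable dense family, so that every unit vector of $Z(p_z)$ has distance less than $1/2$ from $Y$. By compactness and Lipschitz continuity, there are rationals $\eta,\delta>0$ such that

- $\Delta_z(a)>5\eta$ for all unit vectors $a$ with $\operatorname{dist}(a,Y)\ge1/2$, and
- $\|\rho^+(z+b)-\rho^+(z)-p_z(b)\|\le\eta\|b\|$ for $\|b\|\le2\delta$.

The space of continuous maps on the unit ball is separable. So we can split the set into countably many pieces, each having common $Y,\eta,\delta$, diameter at most $\delta$, and $\|p_z-p_{z'}\|\le\eta$ on the unit ball for any two of its points.

Let $z$ and $z'=z+ta$ lie in one piece, with $t>0$ and $\|a\|=1$. For $\|b\|\le1$, expand the three differences in
$$\rho^+(z'+tb)-\rho^+(z)=[\rho^+(z'+tb)-\rho^+(z')]+[\rho^+(z')-\rho^+(z)].$$
This gives $\Delta_z(a)\le2\eta+2\eta+\eta$, so $\operatorname{dist}(a,Y)<1/2$. Thus $P_Y$ is one-to-one on the piece and has a Lipschitz inverse. □

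For $(a,b)\in\mathbf R^{n+\ell}$, consider the *canonical perturbation* $\mathbf{Pro}(f-\langle a,\cdot\rangle,\ h-b)$. Its stationary points solve $\psi=(a,b)$. By Clarke's inverse function theorem [3], for small $(a,b)$ exactly one of them lies near $(\bar z,\bar\lambda)$. It satisfies Condition 2.1, since $\partial\psi$ is upper semicontinuous. Denote its stationary solution by $x(a,b)$.

**Corollary 3.7** *Suppose that Condition 2.1 holds and that $\rho^+$ is directionally differentiable at every point near $\bar z$. For each integer $\nu\ge1$, the set of small $(a,b)$ with*
$$s.index(x(a,b))-m.index(x(a,b))\ge\nu$$
*is empty or has Hausdorff dimension at most $n+\ell-\nu-3$. In particular, the indices agree outside a set of codimension at least four.*

*Proof.* By Theorem 3.5(iv), such $(a,b)$ lie in the image of $\{z:e(z)\ge\nu+3\}\times\mathbf R^\ell$ under the locally Lipschitz map $\psi$. Apply Lemma 3.6. □

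## 4. Strongly Stable Solutions with Prescribed Indices

In this section $k,r\ge2$, and we write $x\in\mathbf R^k$ and $y,\eta\in\mathbf R^r$.

**Definition 4.1** A continuous function $s:\mathbf R^k\times\mathbf R^r\to\mathbf R$ is *bisublinear* if it is convex and homogeneous of degree one in each variable separately. A *selection* of $s$ over a subspace $V\subset\mathbf R^k$ is a linear map $\Lambda:V\to\mathbf R^r$ such that
$$\langle\Lambda x,\eta\rangle\le s(x,\eta)\qquad(x\in V,\ \eta\in\mathbf R^r).$$
We denote by $sel(s)$ the largest dimension of a subspace over which a selection exists.

We prepare two lemmas in order to realize $sel(s)$ as a Morse index.

**Lemma 4.2** *Let $s$ be bisublinear and $\epsilon>0$. There is a function $\Phi$ of $\zeta=(x,\eta)$, homogeneous of degree two and $C^\infty$ off the origin, such that*
$$\Phi_{xx}\succ O,\qquad\Phi_{\eta\eta}\succ O,\qquad s+\epsilon\|\zeta\|^2\le\Phi\le s+3\epsilon\|\zeta\|^2\qquad(\zeta\ne0).$$

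*Proof.* Average $s(Mx,M'\eta)$ against smooth probability densities of square matrices $M,M'$ supported close to the identities. The result $s_1$ is bisublinear, and we may assume $|s_1-s|\le\frac\epsilon2\|\zeta\|^2$.

A change of variables in the integral shows that $(M,M')\mapsto s_1(Mx,M'\eta)$ is smooth near the identities. Hence $s_1$ is smooth where $x\ne0$ and $\eta\ne0$. There its mixed second derivative is homogeneous of degree zero in each variable, so it is bounded by some $c_0$. Integration over pairs of segments that miss the origins, followed by continuity, gives
$$|s_1(x,\eta)-s_1(x',\eta)-s_1(x,\eta')+s_1(x',\eta')|\le c_0\|x-x'\|\,\|\eta-\eta'\|.\tag{4.1}$$

Let $\chi,\chi'$ be smooth even probability densities supported in the unit balls. For real $a,b$, put
$$S(x,a;\eta,b)=\iint s_1(x+a\alpha,\ \eta+b\beta)\,\chi(\alpha)\chi'(\beta)\,d\alpha\,d\beta.$$
This function is sublinear in $X=(x,a)$ and in $Y=(\eta,b)$, and it is smooth for $a,b>0$. It is even in $a$ and in $b$, so $S_a,S_b\ge0$ there. By (4.1), $\|S_{XY}\|\le2c_0$.

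For $0<\delta\le1$, let $\Phi_0(\zeta)=S(x,\delta\|\zeta\|;\eta,\delta\|\zeta\|)$. Fix $\zeta\neq0$ and a unit vector $v\in\mathbf R^k$. The function $a(t)=\delta\|\zeta+t(v,0)\|$ is convex with $|a'|\le\delta$. With $X'=(v,a')$ and $Y'=(0,a')$, the second derivative of $\Phi_0$ in the direction $(v,0)$ is
$$S_{XX}[X',X']+S_{YY}[Y',Y']+(S_a+S_b)a''+2S_{XY}[X',Y'].$$
The first three terms are nonnegative, and the last is at least $-6c_0\delta$. The same bound holds in the $\eta$ directions.

Choose $\delta$ so that $6c_0\delta<4\epsilon$ and $|\Phi_0-s_1|\le\frac\epsilon2\|\zeta\|^2$. Then $\Phi=\Phi_0+2\epsilon\|\zeta\|^2$ has the required properties. □

**Lemma 4.3** *Let $s$ be bisublinear and $j=sel(s)$. There is a semialgebraic function $u$ of $w=(x,y)$, homogeneous of degree two and real analytic off the origin, with the following properties.*

*(a) $u_{yy}\succ O$ and $u_{xx}-u_{xy}u_{yy}^{-1}u_{yx}\prec O$ off the origin.*

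*(b) $u<0$ on $V\setminus\{0\}$ for some $j$-dimensional subspace $V$.*

*(c) $u$ takes a positive value on every subspace of dimension $j+1$.*

*Proof.* With $\Phi$ from Lemma 4.2, put
$$u(x,y)=\max_\eta\{\langle y,\eta\rangle-\Phi(x,\eta)\}.$$
The function $\Phi$ is $C^{1,1}$ and uniformly strongly convex in $\eta$. So $(x,\eta)\mapsto(x,\nabla_\eta\Phi)$ is a homogeneous bijection and a diffeomorphism off the origin. At corresponding points, $\nabla_yu=\eta$ and $\nabla_xu=-\nabla_x\Phi$. Differentiation gives
$$u_{yy}=\Phi_{\eta\eta}^{-1},\qquad u_{xx}-u_{xy}u_{yy}^{-1}u_{yx}=-\Phi_{xx},$$
which proves (a).

If $\Lambda$ is a selection, then $u(x,\Lambda x)\le-\epsilon\|x\|^2$. This proves (b).

Suppose that (c) fails for a sequence $\epsilon\to0$. Since $u(0,y)>0$ for $y\ne0$, a $(j+1)$-dimensional subspace on which $u\le0$ is the graph of a linear map $\Lambda_\epsilon$ over a $(j+1)$-dimensional subspace $V_\epsilon\subset\mathbf R^k$. For $x\in V_\epsilon$ and all $\eta$,
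$$\langle\Lambda_\epsilon x,\eta\rangle\le s(x,\eta)+3\epsilon(\|x\|^2+\|\eta\|^2).$$
Taking unit vectors shows that the $\Lambda_\epsilon$ are bounded. A limit point of $(V_\epsilon,\Lambda_\epsilon)$ contradicts $sel(s)=j$. So (c) holds for small $\epsilon$.

The unit sphere and the Grassmannian are compact, so (a)–(c) persist under homogeneous perturbations that are $C^2$-small on the sphere. We may therefore replace $u$ by $\|w\|^2P(w/\|w\|)$, where $P$ is a polynomial that is $C^2$-close to $u$ near the sphere. □

**Proposition 4.4** *Let $s$ be bisublinear on $\mathbf R^k\times\mathbf R^r$. Let $n=k+r+1$, $\ell=0$ and*
$$f(w,t)=-\tfrac12\big(\|w\|^2+(t-1)^2\big),\qquad(w,t)\in\mathbf R^{n-1}\times\mathbf R.$$
*There is a convex semialgebraic $C^{1,1}$ function $g$, real analytic off the origin, such that the following hold for $K=\{(w,t):t\ge g(w)\}$.*

*(i) The origin is a stationary solution. It satisfies Condition 2.1 and the LICQ, regular boundary and infiltrative orientation conditions, and so it is strongly stable.*

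*(ii) $s.index(0)=k$ and $m.index(0)=sel(s)$.*

*(iii) $Q$ takes a positive value on every subspace of $E$ of dimension greater than $sel(s)$.*

*Proof.* Take $u$ from Lemma 4.3. For small $\tau>0$, put
$$\tilde u(x,y)=u(\tau x,\ y/\tau),\qquad g(w)=\tfrac12\|w\|^2+\tilde u(w).$$
The Hessians $B$ of $u$ form a compact set, and
$$cI+D^2\tilde u=\begin{pmatrix}cI+\tau^2B_{xx}&B_{xy}\\ B_{yx}&cI+\tau^{-2}B_{yy}\end{pmatrix}\qquad(c=1,2).$$
The Schur complements of this matrix on the $x$ block and on the $y$ block are
$$cI+\tau^2\big[B_{xx}-B_{xy}(B_{yy}+c\tau^2I)^{-1}B_{yx}\big],\qquad cI+\tau^{-2}B_{yy}-B_{yx}(cI+\tau^2B_{xx})^{-1}B_{xy}.$$
By (a), we can fix $\tau$ so small that, for all $B$, the first lies strictly between $O$ and $cI$ and the second exceeds $cI$. The case $c=1$ shows that $g$ is convex. The case $c=2$ shows that the matrices $C_0=(I+D^2g(w))^{-1}$, $w\ne0$, satisfy
$$C_0\succ O,\qquad(C_0)_{xx}\succ\tfrac12I,\qquad(C_0)_{yy}\prec\tfrac12I.\tag{4.2}$$
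These inequalities are preserved by convex combinations. So they hold on the convex hull $\mathcal C_0$ of these matrices, which is compact.

Since $\nabla f(0)=(0,1)$ and $\nabla g(0)=0$, the origin is a stationary solution with $\bar z=\bar v=(0,-1)$, $H=-I$ and $E=\mathbf R^{n-1}\times\{0\}$. A point $z$ near $\bar z$ and off the $t$-axis has the form
$$z=(w+\mu\nabla g(w),\ g(w)-\mu),\qquad\rho^+(z)=(w,g(w)),\qquad w\ne0.$$
Here $(w,\mu)\to(0,1)$ as $z\to\bar z$. The Jacobian of $(w,\mu)\mapsto z$ is $\operatorname{diag}(I+D^2g(w),-1)+o(1)$. Hence
$$D\rho^+(z)=\operatorname{diag}\big((I+D^2g(w))^{-1},\ 0\big)+o(1).$$
The $t$-axis has measure zero, and Lemma 2.8(ii), with $G$ the identity, allows us to ignore it. Thus every $C\in\mathcal C$ equals $\operatorname{diag}(C_0,0)$ for some $C_0\in\mathcal C_0$.

The kernel of such a $C$ is the $t$-axis, which is $\operatorname{span}\sigma(0)$. This is the regular boundary condition, and the LICQ condition is void. By (4.2), the symmetric matrix $A(C)=I-2C$ is negative definite on the $x$-space and positive definite on the $(y,t)$-space. It is therefore nonsingular with exactly $k$ negative eigenvalues. Together with Fact 2.2, this proves (i).

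The form $T(C)$ has matrix $C_0^{-1}-2I$, which has the same inertia as $I-2C_0$. Hence $s.index(0)=k$.

Finally, homogeneity of $g$ gives $q(w,0)=g(w)$. So $Q(w,0)=-\|w\|^2+2g(w)=2\tilde u(w)$, and the remaining assertions follow from (b) and (c). □

It remains to find functions with small $sel(s)$. We start from a planar function without a selection. As said in section 1, this phenomenon is known [13]; we give an explicit instance to keep the paper self-contained.

**Lemma 4.5** *There is a bisublinear function $s_0$ on $\mathbf R^2\times\mathbf R^2$ that has no selection over $\mathbf R^2$.*

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$ and let $\omega=\exp(2\pi\mathrm i/5)$. For $m$ modulo $5$, let $\phi_m$ be the support function of the segment
$$F_m=\{\omega^{2m}(1+\mathrm it):|t|\le4\}.$$
Put $a=2\cos(2\pi/5)$ and $\omega^2=c+\mathrm id$. For real $t_1,t_2$,
$$\omega^2(1+\mathrm it_1)+\omega^{-2}(1+\mathrm it_2)=2c-d(t_1-t_2)+\mathrm ic(t_1+t_2).$$
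This equals $a(1+\mathrm it)$ when
$$t_1-t_2=(2c-a)/d=-3.80\ldots,\qquad t_1+t_2=(a/c)\,t=(-0.76\ldots)\,t.$$
If $|t|\le4$, then $|t_1|,|t_2|\le4$. Hence $aF_0\subset F_{-1}+F_1$. By rotation,
$$a\phi_m\le\phi_{m-1}+\phi_{m+1}\quad\text{for all }m.\tag{4.3}$$

Define
$$s_0(\alpha\omega^m+\beta\omega^{m+1},\eta)=\alpha\phi_m(\eta)+\beta\phi_{m+1}(\eta)\qquad(\alpha,\beta\ge0).$$
This function is sublinear in $\eta$, and it is linear in $x$ on each of five sectors. Since $\omega^{m-1}+\omega^{m+1}=a\omega^m$, inequality (4.3) says that it is convex in $x$ across the ray through $\omega^m$. It is therefore convex on every line that misses the origin, and by continuity on all lines.

A selection $\Lambda$ would satisfy $\Lambda\omega^m\in F_m$, so that $\operatorname{Re}(\omega^{-2m}\Lambda\omega^m)=1$ for all $m$. But $\Lambda x=\alpha x+\beta\overline x$ for some $\alpha,\beta\in\mathbf C$, and then
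$$\sum_{m=0}^4\omega^{-2m}\Lambda\omega^m=\sum_{m=0}^4(\alpha\omega^{-m}+\beta\omega^{-3m})=0,$$
a contradiction. □

**Lemma 4.6** *If $1\le j<k$ and $r\ge4(k-j)-2$, there is a bisublinear function $s$ on $\mathbf R^k\times\mathbf R^r$ with $sel(s)=j$.*

*Proof.* Let $\kappa=k-j+1\ge2$, and identify $\mathbf R^\kappa$ with the real polynomials of degree less than $\kappa$. For $i=1,\dots,2\kappa-3$, put $\pi_ix=(x(i),x'(i))$. Define
$$s_*(x;\eta_1,\dots,\eta_{2\kappa-3})=\sum_is_0(\pi_ix,\eta_i),\qquad\eta_i\in\mathbf R^2.$$

Any plane $V\subset\mathbf R^\kappa$ has a basis of two polynomials of different degrees. Their Wronskian is a nonzero polynomial of degree at most $2\kappa-4$, so it does not vanish at one of the points $i$. For this $i$, $\pi_i$ maps $V$ isomorphically onto $\mathbf R^2$. The $i$-th component of a selection of $s_*$ over $V$ would then give a selection of $s_0$ over $\mathbf R^2$. Thus $sel(s_*)\le1$. Equality follows from Proposition 4.4 and Theorem 3.5(i).

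Now add $j-1$ coordinates to $x$ and $r-(4\kappa-6)$ coordinates to $\eta$, and let $s$ be $s_*$ regarded as independent of them. A selection of $s_*$ over a line extends trivially over the sum of this line and the new $x$ directions, so $sel(s)\ge j$. Every $(j+1)$-dimensional subspace of $\mathbf R^k$ contains a plane of $\mathbf R^\kappa$, so $sel(s)\le j$. □

**Theorem 4.7** *Let $1\le j<k$ and $n\ge5k-4j-1$. There are a closed convex semialgebraic set $K\subset\mathbf R^n$ with $C^{1,1}$ boundary, a point $c\in\mathbf R^n$, and a stationary solution $\bar x$ of*
$$\text{minimize } f(x)=-\tfrac12\|x-c\|^2\quad\text{subject to }x\in K$$
*with the following properties.*

*(i) Conditions 2.1 and 2.6 and the LICQ, regular boundary and infiltrative orientation conditions hold, and $\bar x$ is strongly stable.*

*(ii) $s.index(\bar x)=k$ and $m.index(\bar x)=j$.*

*(iii) $\bar x$ is not a local maximizer of $f$ on any $C^1$ submanifold of $K$ through $\bar x$ of dimension greater than $j$.*

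*Proof.* The number $r=n-k-1$ satisfies $r\ge4(k-j)-2$. Apply Lemma 4.6, Proposition 4.4 and Remark 2.5. □

**Corollary 4.8** *Among programs with semialgebraic $K$ that satisfy Condition 2.1 and the LICQ and regular boundary conditions, the following hold.*

*(i) Let $0\le k\le n-\ell$. Stationary index $k$ forces Morse index $k$ if and only if $k\le1$ or $k\ge n-\ell-2$. In particular, a gap first occurs when $n-\ell=5$.*

*(ii) For each $k\ge2$, there is a solution in $\mathbf R^{5k-5}$ with stationary index $k$ and Morse index $1$.*

*(iii) For $\ell=0$ and every $n\ge5$, the codimension four in Corollary 3.7 is attained.*

*Proof.* (i): Sufficiency is Theorem 3.5. For $2\le k\le n-\ell-3$, apply Theorem 4.7 in $\mathbf R^{n-\ell}$ with $j=k-1$. Then replace $K$ by $K\times\mathbf R^\ell$ and let $h$ consist of the last $\ell$ coordinates. This adds a nonsingular diagonal block to $A(C)$. It preserves all the conditions and both indices.

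(ii): Take $j=1$ in Theorem 4.7.

(iii): Take the example in $\mathbf R^5$ with $k=2$ and $j=1$. Add free variables $x'\in\mathbf R^{n-5}$, and add $\frac12\|x'\|^2$ to $f$. For the perturbation $a=(0,-\theta,a')$ with small $\theta\ge0$ and small $a'$, the stationary solution is $(0,0,a')$.

The computation in Proposition 4.4 applies with $I+(1+\theta)D^2g$ in place of $I+D^2g$, and (4.2) persists for small $\theta$. The new variables contribute identity blocks to $A(C)$ and $T(C)$. So the stationary index is $2$.

The second variation in the direction $(w,0,w')$ is
$$2\tilde u(w)+2\theta g(w)+\|w'\|^2\ \ge\ 2\tilde u(w)+\|w'\|^2.$$
Every plane either contains a nonzero vector with $w=0$ or projects onto a plane of the $w$-space. By Lemma 4.3(c), the right side is positive somewhere on it, so the Morse index is at most $1$. These perturbations form a set of dimension $n-4$. □

**Remark 4.9** In Proposition 4.4, property (a) shows that $\tilde u(x,\cdot)$ is strongly convex and that its minimum is negative exactly when $x\ne0$. The cone $\{Q<0\}$ therefore deforms, fibre by fibre, onto a copy of $\mathbf R^k\setminus\{0\}$. It has the same homotopy type as at a nondegenerate saddle point of index $k$, even when it contains no punctured plane.

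## 5. Conclusions

We compared Matsumoto's stationary index with the Morse index of the second variation, under his criterion and directional differentiability of the projector. In section 3 we proved that the two agree when $k\le1$, when $k\ge n-\ell-2$, and outside a set of canonical perturbations of codimension four. In section 4 we showed that these ranges and this codimension are optimal. We also showed that every pair $1\le j<k$ occurs as (Morse index, stationary index) for a farthest point problem on a semialgebraic convex set.

The least value of $n-\ell$ in which such a pair occurs lies between $k+3$ and $5k-4j-1$. These bounds coincide for $j=k-1$; we have not determined the least value for smaller $j$.
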